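# The Implicit Bias of Shampoo on Linear and Smooth Homogeneous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo reduces to spectral descent when its preconditioners keep no memory, which suggests that it maximizes the spectral margin. We determine what happens when the memory is present. For discrete-time Shampoo with moving averages, no damping and a decaying learning rate, we prove that on every linearly separable dataset the margin is asymptotically at least $1/\kappa\approx 98.93\%$ of the optimum. Here $\kappa=e^{2\,\mathrm{Cat}/\pi}/\sqrt\pi$, and $\mathrm{Cat}$ is Catalan's constant. On smooth homogeneous models, the KKT conditions hold up to the same factor, and the factor is sharp. Exact margin maximization can fail even for a linear model on four data points. It is restored by equal averaging parameters, or by replacing a geometric mean in the update with a logarithmic mean.

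## 1 Introduction

When many classifiers fit the training data, the optimizer decides which one is returned. This *implicit bias* is often described by a margin: Euclidean for gradient descent, $\ell_\infty$ for Adam with a suitably decaying learning rate, and spectral for Muon.

Shampoo (Gupta et al., 2018) is missing from this list. Its defining feature is a pair of preconditioners accumulated from past gradients. Experiments indicate that it favors a large spectral margin (Tsilivis et al., 2026), but the available theorems, to our knowledge, require the accumulation to be switched off.

We treat Shampoo with accumulation through the *approximate steepest descent* principle of Gronich and Vardi (2026a). Their observation is that the updates must align with the gradient at all late times, but need to respect the unit ball only on average. We show that Shampoo has the first property and narrowly misses the second: its average speed can reach, but never exceed, values arbitrarily close to

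$$\kappa=\frac{e^{2\,\mathrm{Cat}/\pi}}{\sqrt\pi}=1.0108\ldots,\qquad \mathrm{Cat}=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}.$$

For averaging parameters $\beta_1\le\beta_2$, we prove the following.

1. On linearly separable data, binary or multiclass, Shampoo attains at least $1/\kappa$ of the maximum spectral margin. On smooth homogeneous models, a limiting direction with positive margin satisfies the KKT conditions up to the factor $1/\kappa$.
2. The factor is sharp for smooth homogeneous models, and the exact KKT conditions are guaranteed if and only if $\beta_1=\beta_2$. Exact margin maximization also fails for some linear models.
3. A logarithmic-mean variant of Shampoo satisfies the exact statements for all $\beta_1\le\beta_2$.

### Related Work

Margin maximization was proved for gradient descent by Soudry et al. (2018) and Lyu and Li (2020), and for steepest descent by Gunasekar et al. (2018) and Tsilivis et al. (2026). The last work covers memoryless Shampoo, which Bernstein and Newhouse (2024) identified with spectral descent. Fan et al. (2025) treated spectral descent and Muon on multiclass linear models. Kim et al. (2026) note that their results for the polar update do not automatically carry over to Shampoo.

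The closest work is Gronich and Vardi (2026a), on Adam and Muon flows for smooth homogeneous models. Our passage from alignment and average speed to margins is a discrete version of their argument. Gronich and Vardi (2026b) show that Adam's bias can change when the learning rate decays more slowly than we assume.

The average speed of Adam was bounded with a logarithmic potential by Xie and Li (2024); see also Zhang et al. (2024). Theorem 3.1 is the matrix counterpart. Li et al. (2026) bound the spectral norm of a single Shampoo step. The single-step bound in Lemma B.2 is of that kind, and equals $10$ at $(\beta_1,\beta_2)=(0.9,0.999)$. Eschenhagen et al. (2026) interpret Shampoo's updates as semi-orthogonal on average over time and in expectation.

Xie et al. (2025) use operator concavity of the logarithm to analyze noncommuting preconditioners. We take the use of Hirschman's inequality for matrices, and formula (5) below, from Sutter et al. (2017). Two-cycles of Adam, which drive our linear counterexample, were studied by Bock and Weiß (2019).

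## 2 Preliminaries

### 2.1 Setting and Notations

The parameters are a tuple of matrices $\theta=(W^1,\dots,W^K)$, called blocks. We use the norm $\|\theta\|=\max_k\|W^k\|_{\rm sp}$. Its dual $\|\cdot\|_\star$ is the sum of the nuclear norms. We write $[A,B]=AB-BA$.

The model and data enter through functions $z_1(\theta),\dots,z_m(\theta)$. In binary classification, $z_i=y_if(x_i;\theta)$. In multiclass classification, they are the differences between the correct logit and each other logit. With $\mathcal E=\sum_ie^{-z_i}$, the loss is

$$\mathcal L=\mathcal E\qquad\text{or}\qquad \mathcal L=\sum_{I\in\mathcal I}\log\Big(1+\sum_{i\in I}e^{-z_i}\Big),\tag{1}$$

where $\mathcal I$ is a partition of $[m]$. This covers the exponential, logistic and cross-entropy losses. In each case $-\nabla\mathcal L=\sum_iw_i\nabla z_i$, where $\log w_i$ is a Lipschitz function of $(z_1,\dots,z_m)$ and

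$$\frac{e^{-z_i}}{1+\mathcal E}\le w_i\le e^{-z_i},\qquad \log(1+\mathcal E)\le\mathcal L\le\mathcal E.\tag{2}$$

### 2.2 Optimizers

Throughout, $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. Let $g_t=\nabla\mathcal L(\theta_t)$ for $t\ge1$, and let $G_t$ be its component in a block $W$. Starting from zero, that block maintains

$$\begin{aligned}M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t,\\ P_t&=\beta_2P_{t-1}+(1-\beta_2)G_tG_t^\top,\\ Q_t&=\beta_2Q_{t-1}+(1-\beta_2)G_t^\top G_t.\end{aligned}$$

**Shampoo:**
$$W_{t+1}=W_t-\eta_tb_tU_t,\qquad U_t=P_t^{-1/4}M_tQ_t^{-1/4}.$$

Here $b_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ is the bias correction, and negative powers are taken on the range. We omit damping, as the cited analyses of Adam omit the stability constant. We write $N_t=\sum_{s<t}\eta_s$.

In eigenbases of $P_t$ and $Q_t$, Shampoo divides the entry of $M_t$ belonging to eigenvalues $\lambda,\lambda'$ by the geometric mean of $\sqrt\lambda$ and $\sqrt{\lambda'}$. We also introduce a variant.

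**Log-mean Shampoo:** divide that entry by the logarithmic mean $\int_0^1\lambda^{r/2}\lambda'^{(1-r)/2}\,dr$ instead.

Entries with $\lambda\lambda'=0$ vanish in $M_t$ and are left at zero. On $1\times1$ blocks, both algorithms are Adam.

### 2.3 Assumptions

**Model Assumptions.** We use either (M-Lin), or (M1) and (M2) together.

- **(M-Lin)** Each $z_i$ is linear, and some $\theta$ makes all $z_i$ positive.
- **(M1)** Each $z_i$ is $C^1$ away from the origin.
- **(M2)** For some $L\ge1$, $z_i(c\theta)=c^Lz_i(\theta)$ for all $c>0$.

We set $L=1$ under (M-Lin). The *margin* is $\gamma(\theta)=\min_iz_i(\theta)/\|\theta\|^L$, and $\gamma^*$ is its maximum.

**Learning Rate Assumption.**

- **(LR)** $\eta_t>0$ is non-increasing, $N_t\to\infty$, and $\eta_t=o(t^{1/L-1})$.

**Trajectory Assumption.** For nonlinear models only, we assume:

- **(T)** $\liminf_t\|\theta_t\|>0$ and $\liminf_t\gamma(\theta_t)>0$.

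The schedule is that of Gronich and Vardi (2026a), and (T) follows from their trajectory assumptions.

### 2.4 Margin Maximization and KKT Conditions

**Definition 2.1.** A unit vector $\bar\theta$ with $\gamma(\bar\theta)>0$ is an *$\alpha$-KKT direction* if some $H\in\operatorname{conv}\{\nabla z_i(\bar\theta):z_i(\bar\theta)=\gamma(\bar\theta)\}$ satisfies
$$\langle H,\bar\theta\rangle\ge\alpha\|H\|_\star.$$

Euler's identity gives $\langle H,\bar\theta\rangle=L\gamma(\bar\theta)$, so $H\ne0$. For $\alpha=1$, the definition says that $H/\|H\|_\star$ is a subgradient of the norm at $\bar\theta$. Equivalently, $\bar\theta$ is the direction of a KKT point of
$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad z_i(\theta)\ge1\ \text{ for all } i.$$
For a linear model, an $\alpha$-KKT direction has margin at least $\alpha\gamma^*$.

## 3 Results

Let $\kappa_\star=1$ if $\beta_1=\beta_2$ or if the algorithm is log-mean Shampoo. Let $\kappa_\star=\kappa$ otherwise. Section 5 outlines the arguments, and the appendices contain the proofs.

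### 3.1 The Average Speed of Shampoo

The first result concerns arbitrary input matrices, which need not be gradients of a loss.

**Theorem 3.1.** Let $(G_t)$ be a bounded sequence of matrices, and let $\eta_t>0$ be non-increasing. There is a constant $C$, independent of $T$, such that
$$\Big\|\sum_{t<T}\eta_tU_t\Big\|_{\rm sp}\le\kappa_\star N_T+C\qquad\text{for all }T.$$

### 3.2 Linear Models

**Theorem 3.2.** Under (M-Lin) and (LR), from any initialization, $\mathcal L(\theta_t)\to0$ and
$$\liminf_{t\to\infty}\gamma(\theta_t)\ge\gamma^*/\kappa_\star.$$

The factor depends on neither the dimensions nor the data. When $\kappa_\star=1$, the margin converges to $\gamma^*$.

### 3.3 Smooth Homogeneous Models

**Theorem 3.3.** Under (M1), (M2), (LR) and (T), $\mathcal L(\theta_t)\to0$, and some limit point of $\theta_t/\|\theta_t\|$ is a $(1/\kappa_\star)$-KKT direction. In particular, if the direction converges, its limit has this property.

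## 4 Failure of Exact Margin Maximization

Fix an integer $L\ge1$, a loss from (1), and $\eta_t=t^{-p}$ with $1-1/L<p\le1$. Say that Shampoo *loses a factor $R$* if there are an $L$-homogeneous model, $C^\infty$ away from the origin, and an initialization such that:

- the trajectory satisfies (T) and converges in direction to some $\bar\theta$;
- $\bar\theta$ is not $\alpha$-KKT for any $\alpha>1/R$, and $\gamma(\bar\theta)\le R^{-L}\gamma^*$.

**Theorem 4.1.**

1. For every $\beta_1<\beta_2$, Shampoo loses some factor $R>1$.
2. For every $\beta_1$ and $R_0<\kappa$, and all $\beta_2$ sufficiently close to $1$, Shampoo loses some factor $R>R_0$.

Thus $\kappa$ is the best universal constant in Theorem 3.3. The proof shows the same for Theorem 3.1. These models are built to produce a prescribed gradient sequence, but a loss of margin also occurs in linear classification.

**Theorem 4.2.** Let $\beta_1=0$ and $\beta_2\in(0,1)$. There are a model satisfying (M-Lin), with four data points and seven parameters, a schedule $\eta_t=(t+t_0)^{-1/2}$, and an initialization such that Shampoo on the exponential loss has
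$$\limsup_{t\to\infty}\gamma(\theta_t)<\gamma^*.$$

## 5 Main Proof Ideas

### 5.1 Approximate Steepest Descent

Under (LR), consecutive gradients have vanishing relative difference. Hence $M_t$, $P_t$ and $Q_t$ track $G_t$, $G_tG_t^\top$ and $G_t^\top G_t$. This determines $U_t$ on the singular directions that carry the gradient, and the loss falls as fast as under spectral descent.

Tracking says nothing about directions with negligible singular values. There the update can be of order one, increasing $\|\theta_t\|$ without reducing the loss. Theorem 3.1 controls this motion.

### 5.2 The Constant $\kappa$

For Adam, the excess of the squared update over $1$ is bounded by an increment of a logarithm, and these increments telescope. For matrices, the quantity that telescopes is the derivative of the matrix logarithm, $D_P[MM^\top]$. We connect it to the update through
$$F(\zeta)=x^\top P^{-(1-\zeta)/2}MQ^{-\zeta/2}y,\qquad F(\tfrac12)=x^\top Uy.\tag{3}$$

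Two probability densities appear on the boundary lines of the strip $0\le\operatorname{Re}\zeta\le1$:
$$\mu(\tau)=\frac1{\cosh\pi\tau},\qquad \nu(\tau)=\frac{\pi}{2(1+\cosh\pi\tau)}.$$
The value $F(\frac12)$ is controlled by a $\mu$-average, whereas the logarithm controls a $\nu$-average. The cost of changing measure is the relative entropy $\int\mu\log(\mu/\nu)=2\log\kappa$. Log-mean Shampoo is itself a $\nu$-average and pays nothing.

For sharpness, we approximate the extremal $F$ by a banded matrix. We then rotate the gradient while fixing the test vector $x$, so that the near-extremal configuration persists forever.

## 6 Conclusion

With accumulation, Shampoo does not always maximize the spectral margin, but it comes within a universal factor, in the sense of Theorems 3.2 and 3.3. That factor is exactly $\kappa$ for smooth homogeneous models. For linear models we have shown that the worst-case factor lies in $(1,\kappa]$, and its value remains open. We have not treated mini-batches, grafting, stale preconditioners, exponents other than $1/4$, or non-smooth models.

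## A Interpolation and the Matrix Logarithm

**Theorem A.1 (Hirschman, 1952).** If $F$ is bounded and continuous on $0\le\operatorname{Re}\zeta\le1$ and holomorphic in the interior, then
$$\log|F(\tfrac12)|\le\frac12\int_{\mathbb R}\mu(\tau)\big(\log|F(i\tau)|+\log|F(1+i\tau)|\big)\,d\tau.$$

The densities $\mu$ and $\nu$ are the hyperbolic secant and logistic densities, with characteristic functions
$$\int\mu(\tau)e^{is\tau}d\tau=\frac1{\cosh(s/2)},\qquad\int\nu(\tau)e^{is\tau}d\tau=\frac s{\sinh s}.\tag{4}$$

We have $\mu/\nu=\frac2\pi(1+1/\cosh\pi\tau)$. Substituting $\cos\phi=1/\cosh\pi\tau$, and using $\int_0^{\pi/2}\log(1+\cos\phi)\,d\phi=2\,\mathrm{Cat}-\frac\pi2\log2$, gives
$$\int\mu\log\frac\mu\nu=\log\frac2\pi+\frac2\pi\int_0^{\pi/2}\log(1+\cos\phi)\,d\phi=\frac{4\,\mathrm{Cat}}\pi-\log\pi=2\log\kappa.$$

For $P\succ0$, let $D_P$ be the derivative of the matrix logarithm at $P$. In an eigenbasis of $P$, it multiplies the $(j,k)$ entry by
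$$\frac{\log\lambda_j-\log\lambda_k}{\lambda_j-\lambda_k}=\frac1{\sqrt{\lambda_j\lambda_k}}\cdot\frac s{\sinh s},\qquad s=\tfrac12\log\frac{\lambda_j}{\lambda_k}.$$
By (4),
$$D_P[X]=\int\nu(\tau)\,P^{-(1-i\tau)/2}XP^{-(1+i\tau)/2}\,d\tau.\tag{5}$$
In particular, $D_P$ preserves the semidefinite order and $D_P[P]=I$.

The square root is operator monotone and the logarithm is operator concave (Bhatia, 1997, Chapter V). Concavity implies
$$D_P[P-B]\preceq\log P-\log B\qquad\text{for }P,B\succ0.\tag{6}$$

## B The Average Speed

**Lemma B.1 (Interpolation).** Let $P,Q\succ0$, let $M$ be any matrix of compatible size, and let $U$ and $U^{\log}$ be the Shampoo and log-mean updates formed from them. For unit vectors $x,y$, put $p=x^\top D_P[MM^\top]x$ and $q=y^\top D_Q[M^\top M]y$. Then
$$|x^\top Uy|\le\kappa\,\frac{p+q+2}4,\qquad |x^\top U^{\log}y|\le\frac{p+q+2}4.$$
Moreover, if $MM^\top\preceq\rho P$ and $M^\top M\preceq\rho Q$, then both updates have spectral norm at most $\sqrt\rho$.

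*Proof.* Take $F$ from (3). Imaginary powers of $P$ and $Q$ are unitary, so
$$\begin{aligned}|F(i\tau)|^2&\le x^\top P^{-(1-i\tau)/2}MM^\top P^{-(1+i\tau)/2}x,\\ |F(1+i\tau)|^2&\le y^\top Q^{-(1-i\tau)/2}M^\top MQ^{-(1+i\tau)/2}y.\end{aligned}\tag{7}$$
By (5), the $\nu$-averages of the left sides are at most $p$ and $q$. On either boundary line, Jensen's inequality gives
$$\int\mu\log|F|^2=\int\mu\log\frac\mu\nu+\int\mu\log\frac{\nu|F|^2}\mu\le2\log\kappa+\log\int\nu|F|^2.$$
Theorem A.1 yields $|F(\frac12)|\le\kappa(pq)^{1/4}$, and the AM–GM inequality gives the first bound.

Next we claim that
$$x^\top U^{\log}y=\frac12\int\nu(\tau)\big(F(i\tau)+F(1+i\tau)\big)\,d\tau.\tag{8}$$
Consider the entry of $M$ belonging to eigenvalues $\lambda,\lambda'$, and let $s=\frac12\log(\lambda/\lambda')$. In $F(\zeta)$ it is multiplied by $\lambda^{-1/2}e^{s\zeta}$. By (4), its multiplier on the right of (8) is
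$$\lambda^{-1/2}\,\frac{1+e^s}2\cdot\frac s{\sinh s}=\frac{\log\sqrt\lambda-\log\sqrt{\lambda'}}{\sqrt\lambda-\sqrt{\lambda'}},$$
the reciprocal of the logarithmic mean. This proves (8). Cauchy–Schwarz now gives $|x^\top U^{\log}y|\le(\sqrt p+\sqrt q)/2\le(p+q+2)/4$.

Under the last hypothesis, (7) gives $|F|\le\sqrt\rho$ on both lines. Apply Theorem A.1 and (8). ∎

Set $c_\beta=(\beta_2-\beta_1)/(1-\beta_2)\ge0$, and define
$$B_1=0,\qquad B_{t+1}=\beta_1B_t+(1-\beta_1)P_t.$$

**Lemma B.2 (Single Steps).** For any input sequence,
$$M_tM_t^\top\preceq P_t+c_\beta(P_t-B_t).$$
For both algorithms, $\|U_t\|_{\rm sp}\le\sqrt{1+c_\beta}$.

*Proof.* Let $A_0=0$ and $A_t=\beta_1A_{t-1}+(1-\beta_1)G_tG_t^\top$. Jensen's inequality gives $M_tM_t^\top\preceq A_t$. We have
$$(1-\beta_1)G_tG_t^\top=(1+c_\beta)(P_t-\beta_2P_{t-1}),\qquad(1+c_\beta)(\beta_2-\beta_1)=c_\beta(1-\beta_1).$$
Induction then shows $A_t=(1+c_\beta)P_t-c_\beta B_t$, which proves the first claim.

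It follows that $M_tM_t^\top\preceq(1+c_\beta)P_t$, and symmetrically $M_t^\top M_t\preceq(1+c_\beta)Q_t$. Apply Lemma B.1 on the ranges of $P_t$ and $Q_t$, which contain the column and row spaces of $M_t$. ∎

**Proof of Theorem 3.1.** If $\beta_1=\beta_2$, then $c_\beta=0$ and Lemma B.2 suffices.

In general, the ranges of $P_t$ and $Q_t$ increase with $t$, so they are constant from some time $t_1-1$ on. Restrict all matrices to these ranges. For $t\ge t_1$, the matrices $P_t$, $Q_t$ and $B_t$ are then positive definite.

Concavity gives $\log B_{t+1}\succeq\beta_1\log B_t+(1-\beta_1)\log P_t$. Together with Lemma B.2 and (6), this yields
$$D_{P_t}[M_tM_t^\top]\preceq I+c_\beta(\log P_t-\log B_t)\preceq I+\frac{c_\beta}{1-\beta_1}(\log B_{t+1}-\log B_t).$$

Let $\bar\lambda=\sup_t\|G_t\|_{\rm sp}^2$. For a unit vector $x$, put $\phi_t=x^\top\log(B_t/\bar\lambda)\,x\le0$. Since $\eta_t$ is non-increasing, summation by parts gives
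$$\sum_{t=t_1}^{T-1}\eta_t(\phi_{t+1}-\phi_t)\le-\eta_{t_1}\phi_{t_1}\le\eta_{t_1}\|\log(B_{t_1}/\bar\lambda)\|_{\rm sp}.$$

Write $p_t,q_t$ for the quantities of Lemma B.1 at time $t$. We have shown $\sum_{t=t_1}^{T-1}\eta_tp_t\le N_T+C$, uniformly in $x$ and $T$. By symmetry the same holds for $q_t$. Sum the bounds of Lemma B.1 with weights $\eta_t$ and maximize over $x,y$. The terms with $t<t_1$ add a constant. ∎

## C Margin Guarantees

This appendix adapts the momentum-tracking and descent arguments of Gronich and Vardi (2026a).

**Lemma C.1 (Tracking).** Let $\beta\in[0,1)$, and let $c_t>0$ satisfy $c_{t-1}/c_t\to1$. Suppose that $Y_t=\beta Y_{t-1}+(1-\beta)X_t$, and that a bounded sequence $\bar Y_t$ satisfies $\bar Y_t=\beta\bar Y_{t-1}+(1-\beta)X_t/c_t+e_t$. Then
$$\limsup_t\|Y_t/c_t-\bar Y_t\|\le\frac{\limsup_t\|e_t\|}{1-\beta}.$$

*Proof.* The difference $\Delta_t=Y_t/c_t-\bar Y_t$ obeys
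$$\Delta_t=\beta\frac{c_{t-1}}{c_t}\Delta_{t-1}+\beta\Big(\frac{c_{t-1}}{c_t}-1\Big)\bar Y_{t-1}-e_t.$$
The first coefficient tends to $\beta$ and the middle term tends to zero. ∎

**Lemma C.2 (Alignment).** Suppose that eventually $g_t\ne0$, and that $\|g_{t+1}-g_t\|_\star=o(\|g_t\|_\star)$. For both algorithms, the tuple $\mathbf u_t$ of block updates satisfies $\langle\mathbf u_t,g_t\rangle/\|g_t\|_\star\to1$.

*Proof.* Let $c_t=\|g_t\|_\star$ and fix a block. By Lemma B.2, every subsequence has a further subsequence along which $G_t/c_t\to G$ and $U_t\to U$. Apply Lemma C.1 with $\bar Y_t$ equal to the rescaled input, using the scale $c_t$ for $M_t$ and $c_t^2$ for $P_t,Q_t$. Along the subsequence,
$$M_t/c_t\to G,\qquad P_t/c_t^2\to GG^\top,\qquad Q_t/c_t^2\to G^\top G.$$

The two algorithms satisfy, respectively,
$$M_t=P_t^{1/4}U_tQ_t^{1/4},\qquad M_t=\int_0^1P_t^{r/2}U_tQ_t^{(1-r)/2}\,dr.$$
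These identities contain no negative powers, so after division by $c_t$ they pass to the limit. Testing against a singular pair $(x,y)$ of $G$ with singular value $\sigma>0$ gives $\sigma=\sigma\,x^\top Uy$. Hence $\langle U,G\rangle=\|G\|_{\rm nuc}$.

Therefore $\langle U_t,G_t\rangle-\|G_t\|_{\rm nuc}=o(c_t)$. Sum over the blocks. ∎

Write $S_t=\sum_iw_i(\theta_t)$, $z_{\min}^t=\min_iz_i(\theta_t)$ and $h_t=\log(1/\mathcal L(\theta_t))$.

**Lemma C.3 (Descent).** Under the hypotheses of Theorem 3.2 or 3.3, $\mathcal L(\theta_t)\to0$, $h_t=z_{\min}^t+O(1)$, and
$$\|\theta_t\|\le(\kappa_\star+o(1))N_t,\qquad h_{t+1}-h_t\ge(1-o(1))\,\eta_t\|g_t\|_\star/S_t.\tag{9}$$

*Proof.* Let $r_t=\|\theta_t\|^{L-1}$, with $r_t=1$ when $L=1$. Then $\nabla z_i(\theta_t)=O(r_t)$. Under (M-Lin), pairing $-g_t$ with a unit maximizer of the margin gives $\|g_t\|_\star\ge\gamma^*S_t$. In the homogeneous case, Euler's identity gives
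$$\langle-g_t,\theta_t\rangle=L\sum_iw_iz_i\ge LS_tz_{\min}^t.\tag{10}$$
In both cases $\|g_t\|_\star=\Theta(S_tr_t)$, and $r_t$ is eventually bounded away from zero.

By Lemma B.2, steps have length $O(\eta_t)$. Hence $\|\theta_t\|=o(t^{1/L})$ and $\eta_tr_t\to0$. Uniformly for $\theta$ on the segment $[\theta_t,\theta_{t+1}]$,
$$\nabla z_i(\theta)=\nabla z_i(\theta_t)+o(r_t).$$
This is trivial for linear models. Otherwise it follows from homogeneity and uniform continuity of $\nabla z_i$ near the unit sphere.

Along the segment, $z_i$ therefore changes by $o(1)$ and $w_i$ by a factor $1+o(1)$. Thus $\nabla\mathcal L(\theta)=g_t+o(\|g_t\|_\star)$ there. Lemma C.2 applies, and
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})=(1+o(1))\,\eta_t\|g_t\|_\star.\tag{11}$$

So the loss eventually decreases. If its limit were positive, (2) would bound $S_t$, and hence $\|g_t\|_\star$, away from zero. Summing (11) would then contradict $N_t\to\infty$. Therefore $\mathcal L\to0$.

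By (2), $\mathcal L\sim\mathcal E\sim S_t$, which gives $h_t=z_{\min}^t+O(1)$. The second part of (9) follows from (11) and $-\log(1-u)\ge u$.

Finally, the gradients are bounded. In the linear case $S_t\to0$. In the homogeneous case $S_tr_t\le m\,e^{-\gamma(\theta_t)\|\theta_t\|^L}\|\theta_t\|^{L-1}$, which is bounded by (T). Theorem 3.1, Lemma B.2 and $b_t\to1$ give the first part of (9). ∎

**Proof of Theorem 3.2.** Since $\|g_t\|_\star\ge\gamma^*S_t$, summing (9) gives $z_{\min}^t\ge(\gamma^*-o(1))N_t$. Divide by the bound on $\|\theta_t\|$. ∎

**Proof of Theorem 3.3.** Let $\alpha_t=\langle-g_t,\theta_t\rangle/(\|g_t\|_\star\|\theta_t\|)$. Suppose that eventually $\alpha_t\le\alpha$ for some $0<\alpha<1/\kappa_\star$. By (10), $\|g_t\|_\star/S_t\ge Lz_{\min}^t/(\alpha\|\theta_t\|)$. Then (9) gives
$$h_{t+1}\ge h_t\Big(1+(L'-o(1))\frac{\eta_t}{N_t}\Big),\qquad L'=\frac L{\alpha\kappa_\star}>L.$$
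Since $N_{t+1}/N_t=1+\eta_t/N_t\to1$, it follows that $\log h_t\ge(L'-o(1))\log N_t$. This contradicts $h_t=O(\|\theta_t\|^L)=O(N_t^L)$. Hence $\limsup_t\alpha_t\ge1/\kappa_\star$.

Choose a subsequence attaining this limit superior, along which $\theta_t/\|\theta_t\|\to\bar\theta$ and $w_i/S_t\to\pi_i$ for each $i$. By (T), $\gamma(\bar\theta)>0$. Since $\|\theta_t\|\to\infty$, (2) forces $\pi_i=0$ whenever $z_i(\bar\theta)>\gamma(\bar\theta)$. Moreover,
$$-g_t/(S_tr_t)\to H=\sum_i\pi_i\nabla z_i(\bar\theta).$$
Passing to the limit gives $\langle H,\bar\theta\rangle\ge\|H\|_\star/\kappa_\star$. ∎

## D Counterexamples

Auxiliary symbols in this appendix are local to each construction.

### D.1 Rotating Signals

A *rotating signal* is a sequence $\Gamma_t=O^t\Gamma O^{-t}$ with $\Gamma\succ0$ and $O$ orthogonal. Define
$$\bar M=(1-\beta_1)\sum_{k\ge0}\beta_1^kO^{-k}\Gamma O^k,\qquad\bar P=(1-\beta_2)\sum_{k\ge0}\beta_2^kO^{-k}\Gamma^2O^k,\qquad V=\bar P^{-1/4}\bar M\bar P^{-1/4}.$$
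If Shampoo receives $G_t=c_t\Gamma_t$ with $c_t>0$ and $c_{t-1}/c_t\to1$, then Lemma C.1 gives $U_t=O^tVO^{-t}+o(1)$.

Let $\bar V$ be the orthogonal projection of $V$ onto the matrices commuting with $O$. Conjugation by $O$ is an orthogonal map of a finite-dimensional space, so $O^tVO^{-t}-\bar V$ has bounded partial sums. Under (LR), summation by parts gives
$$N_T^{-1}\sum_{t<T}\eta_tb_tU_t\to\bar V.\tag{12}$$
We call $\|\bar V\|_{\rm sp}$ the *speed* of the signal. It is at least $x^\top Vx$ for every unit vector $x$ with $Ox=x$.

Write $E_{j,k}=e_je_k^\top-e_ke_j^\top$, and let $\mathbf 1$ be the all-ones vector.

**Lemma D.1.** If $\beta_1<\beta_2$, some rotating signal has speed greater than $1$.

*Proof.* Take $\Gamma=\operatorname{diag}(1,4,16)$, $\Omega=E_{1,3}-E_{1,2}-E_{2,3}$, $O=e^{h\Omega}$ and $x=\mathbf 1/\sqrt3$. Then $\Omega x=0$. With $d_j=\beta_j/(1-\beta_j)$, as $h\to0$,
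$$\bar M=\Gamma-hd_1[\Omega,\Gamma]+O(h^2),\qquad\bar P^{1/2}=\Gamma-hd_2[\Omega,\Gamma]+O(h^2).$$
Since $V=I+\bar P^{-1/4}(\bar M-\bar P^{1/2})\bar P^{-1/4}$, we get
$$x^\top Vx=1+2h(d_2-d_1)\,x^\top\Gamma^{-1/2}\Omega\Gamma^{1/2}x+O(h^2).$$
The quadratic form on the right equals $\frac13(\frac{15}4-\frac32-\frac32)=\frac14$. Take $h>0$ small. ∎

To approach $\kappa$, we first construct a near-extremizer of Lemma B.1. It is an outer function, as in Szegő's classical extremal problem.

**Lemma D.2.** For every $R_0<\kappa$, there are $\delta>0$ and a finitely supported real sequence with $f_l=f_{-l}$ such that the coefficients defined by
$$\Big|\sum_lf_le^{-\delta l/2}e^{i\delta l\tau}\Big|^2=\sum_ls_le^{i\delta l\tau}$$
satisfy
$$s_0=1,\qquad\sum_{l\ge1}\frac{l\,s_l}{\sinh\delta l}=0,\qquad\text{and}\qquad\sum_lf_l>R_0.$$

*Proof.* For bounded $u$, let $I(u)=\int\nu e^u$ and $J(u)=\exp(\frac12\int\mu u)$. For periodic $u$, let $I_0(u)$ be the mean of $e^u$ over a period. The function $u_*=\log(\mu/\nu)$ takes values in $[-1,1]$, and satisfies $I(u_*)=1$ and $J(u_*)=\kappa$.

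For large $T$, put $\delta=\pi/T^2$. Choose even, continuous, $2T^2$-periodic functions $u^\pm$ with values in $[-1,1]$, equal to $u_*$ on $[-T,T]$ and to $\pm1$ for $T+1\le|\tau|\le T^2$. As $T\to\infty$, $I_0(u^\pm)\to e^{\pm1}$. Also $I\to1$ and $J\to\kappa$, uniformly on the segment joining $u^-$ to $u^+$.

Fix $T$ so large that $I_0-I$ has opposite signs at the endpoints and $J/\sqrt I>R_0$ on the whole segment. These strict inequalities survive when $u^\pm$ are replaced by sufficiently close cosine polynomials.

For $u=\sum_lc_l\cos(\delta l\tau)$ on the new segment, define
$$F(\zeta)=\exp\Big(\frac12\sum_lc_l\frac{\cosh(\delta l(\zeta-\frac12))}{\cosh(\delta l/2)}\Big).$$
Then $|F(i\tau)|^2=e^{u(\tau)}$, and $F(\frac12)=J(u)$ by (4).

Replace $\exp$ by a Taylor polynomial of high degree. The error is uniformly small on the strip and over the segment. The function now has the form $F(\zeta)=\sum_lf_le^{\delta l(\zeta-1/2)}$, with $f$ real, even and finitely supported.

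By the intermediate value theorem, at some point of the segment the mean of $|F(i\tau)|^2$ equals its $\nu$-average. Rescale $F$ so that both equal $1$. Then $\sum_lf_l=F(\frac12)>R_0$. The mean is $s_0$. The $s_l$ are real and even, so by (4) the $\nu$-average is $s_0+2\sum_{l\ge1}s_l\,\delta l/\sinh\delta l$. ∎

**Lemma D.3.** Fix $\beta_1$ and $R_0\in[1,\kappa)$. For all $\beta_2$ sufficiently close to $1$, some rotating signal has speed greater than $R_0$.

*Proof.* Take $\delta,f_l,s_l$ from Lemma D.2. Choose $\epsilon>0$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$, such that
$$(1+\epsilon)^{-1/2}\Big(\int\chi^2\Big)\sum_lf_l>R_0.$$
For large $n$, put $\chi_j=\chi(j/n)$ and $x=\mathbf 1/\sqrt n$. Define the symmetric $n\times n$ matrices
$$\Lambda=\operatorname{diag}(e^{2\delta j}),\qquad Z_{jk}=\chi_j\chi_kf_{j-k},\qquad A=\Lambda^{1/4}Z\Lambda^{1/4}.$$

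The entries of $\Lambda^{-1/2}A$ are $\chi_j\chi_kf_{j-k}e^{-\delta(j-k)/2}$. Hence $\Sigma=\Lambda^{-1/2}A^2\Lambda^{-1/2}$ has bandwidth independent of $n$, and
$$\Sigma_{jk}=\chi_j^4s_{j-k}+O(1/n).$$

Set $\omega_l=s_l/(2\sinh\delta l)$ and define the antisymmetric matrix
$$\Omega_0=\sum_j\chi_j^4\sum_{l\ge1}\omega_l\Big(E_{j,j+l}-\sum_{r=0}^{l-1}E_{j+r,j+r+1}\Big).$$
For large $n$, all nonzero terms have indices in $[n]$. Each bracket annihilates $\mathbf 1$, so $\Omega_0x=0$.

For $l\ge2$ we have $(\Omega_0)_{j,j+l}=\chi_j^4\omega_l$. Since $\sum_ll\omega_l=0$, we also have
$$(\Omega_0)_{j,j+1}=\chi_j^4\omega_1-\sum_{l\ge1}\omega_l\sum_{r=0}^{l-1}\chi_{j-r}^4=\chi_j^4\omega_1+O(1/n).$$

The $(j,k)$ entry of $\Lambda^{-1/2}[\Omega_0,\Lambda]\Lambda^{-1/2}$ is $2\sinh(\delta(k-j))\,(\Omega_0)_{jk}$. Using $s_0=1$ and the bounded bandwidth, we obtain, in spectral norm,
$$\Lambda^{-1/2}[\Omega_0,\Lambda]\Lambda^{-1/2}=\Sigma-\operatorname{diag}(\chi_j^4)+O(1/n).$$
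Thus $(1+\epsilon)\Lambda+[\Omega_0,\Lambda]\succ A^2$ for large $n$.

Put $\Omega=\Omega_0/(1+\epsilon)$ and $\Gamma=(\Lambda+[\Omega,\Lambda])^{1/2}\succ0$. Monotonicity of the square root gives $\sqrt{1+\epsilon}\,\Gamma\succeq(A^2)^{1/2}\succeq A$. Since $x^\top Zx\to(\int\chi^2)\sum_lf_l$, we can fix $n$ with
$$x^\top\Lambda^{-1/4}\Gamma\Lambda^{-1/4}x\ge(1+\epsilon)^{-1/2}x^\top Zx>R_0.$$

Finally take $O=e^{(1-\beta_2)\Omega}$ and let $\beta_2\to1$. Then $\bar M\to\Gamma$, and
$$\bar P\to\int_0^\infty e^{-s}e^{-s\Omega}\big(\Lambda+[\Omega,\Lambda]\big)e^{s\Omega}\,ds=\Lambda,$$
because the integrand is the derivative of $-e^{-s}e^{-s\Omega}\Lambda e^{s\Omega}$. Hence $x^\top Vx>R_0$ for $\beta_2$ near $1$. ∎

### D.2 Proof of Theorem 4.1

By Lemmas D.1 and D.3, it suffices to show that a rotating signal of speed $R>1$ makes Shampoo lose the factor $R$. We define the trajectory first, and then a model with $m=1$ that produces it.

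**The trajectory.** Let $\theta=(a,a',W)$ with scalar blocks $a,a'$, and write $s=(a+a')/2$. Start at $(\frac32,\frac12,0)$. Put $\epsilon_t=\epsilon_0e^{-\sqrt t}$, and feed Shampoo the inputs $-w_tH_t$, where
$$H_t=s_t^{L-1}\big(\rho_t/2,\ \rho_t/2,\ \epsilon_t\Gamma_t\big),\qquad\rho_t=L-\epsilon_t\langle\Gamma_t,W_t\rangle/s_t,$$
and $w_t$ is the loss weight at $z=s_t^L$.

Lemma B.2 gives $\|W_t\|_{\rm sp}\le Ct$ for any inputs. Choose $\epsilon_0$ so that $\epsilon_t|\langle\Gamma_t,W_t\rangle|\le\frac12$ for all $t$. By induction, $\rho_t>0$, $a_t-a_t'=1$, and $s_t\ge1$ is strictly increasing.

We have $\rho_t\to L$, $s_{t+1}/s_t\to1$ and $\epsilon_{t+1}/\epsilon_t\to1$. Also $s_{t+1}^L-s_t^L=O(\eta_tN_t^{L-1})\to0$, so $w_{t+1}/w_t\to1$. Lemma C.2, applied to the scalar blocks, and (12) now give
$$s_{t+1}-s_t\sim\eta_t,\qquad\theta_t/N_t\to(1,1,\bar V).$$

**The model.** The gaps between the points $1/s_t$ are at least inverse polynomial in $t$. Choose smooth bumps $\phi_t$ with disjoint supports in $(0,2)$, equal to $1$ near $1/s_t$, whose derivatives of each order grow at most polynomially in $t$. Choose a smooth compactly supported $\chi$ equal to $1$ near the bounded set $\{W_t/s_t\}$. Define
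$$\psi(\tau,Y)=\chi(Y)\sum_t\epsilon_t\phi_t(\tau)\,\langle\Gamma_t,\,Y-W_t/s_t\rangle.$$
The series converges in every $C^k$ norm. So $\psi$ is smooth and compactly supported, and it vanishes together with its gradient at $\tau=0$.

Set
$$z(\theta)=s^L\Big(1+\psi\Big(\frac{a-a'}s,\frac Ws\Big)\Big)\quad\text{for }s>0,\qquad z(\theta)=s^L\quad\text{for }s\le0.$$
This function is $L$-homogeneous. It is smooth away from the origin because $\psi$ has compact support. Direct differentiation gives $z(\theta_t)=s_t^L$ and $\nabla z(\theta_t)=H_t$. Hence $(\theta_t)$ is the Shampoo trajectory of this model.

The limiting direction is $\bar\theta=(1,1,\bar V)/R$. Its margin is $R^{-L}>0$, so (T) holds, while $\gamma(1,1,0)=1$. The gradient $\nabla z(\bar\theta)$ is a positive multiple of $(1,1,0)$, so
$$\langle\nabla z(\bar\theta),\bar\theta\rangle=\|\nabla z(\bar\theta)\|_\star/R.\qquad∎$$

### D.3 Proof of Theorem 4.2

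Write $\beta=\beta_2$. Two scalar parameters will oscillate in opposite phases and supply a periodic gradient to a $2\times2$ block.

**Step 1: a fast signal of period two.** Read indices modulo $2$, and let
$$\Gamma_0=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad\Gamma_1=\begin{pmatrix}1&0\\\epsilon&0\end{pmatrix},\qquad p_0=\frac\beta{1+\beta},\qquad p_1=\frac1{1+\beta}.$$
The periodic solutions of the preconditioner recursions are the positive definite matrices
$$\bar P_k=\begin{pmatrix}1&p_k\epsilon\\p_k\epsilon&\epsilon^2\end{pmatrix},\qquad\bar Q_k=\operatorname{diag}\big(1+p_k\epsilon^2,\ (1-p_k)\epsilon^2\big).$$

The eigenvalues of $\bar P_k$ are $1+O(\epsilon^2)$ and $(1-p_k^2)\epsilon^2(1+O(\epsilon^2))$. Its unit eigenvectors are $(1,p_k\epsilon)$ and $(-p_k\epsilon,1)$, up to $O(\epsilon^2)$. For $k\in\{0,1\}$ we have $\Gamma_ke_1=(1,k\epsilon)$. Hence $V_k=\bar P_k^{-1/4}\Gamma_k\bar Q_k^{-1/4}$ satisfies
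$$V_ke_1=\Big(1+O(\epsilon^{3/2}),\ \ \frac{k-p_k}{(1-p_k^2)^{1/4}}\sqrt\epsilon+O(\epsilon)\Big).$$

Let $\bar V=(V_0+V_1)/2$. Since $1-p_1=p_0$,
$$\|\bar Ve_1\|_2^2=1+c^2\epsilon+O(\epsilon^{3/2}),\qquad c=\frac{p_0}2\Big((1-p_1^2)^{-1/4}-(1-p_0^2)^{-1/4}\Big)>0.$$
Fix $\epsilon$ so that $\|\bar V\|_{\rm sp}>1$.

**Step 2: the data.** The blocks are scalars $a,u_0,u_1$ and a matrix $W\in\mathbb R^{2\times2}$. For small $r,\delta>0$ and matrices $X_0,X_1$ of norm at most $1$, put
$$y_j=u_j-ra+\delta\langle X_j,W\rangle,\qquad z_{j,\pm}=a\pm y_j\qquad(j=0,1).$$
We have $\min z_{j,\pm}\le a$, and the point $a=1$, $u_j=r$, $W=0$ has margin $1$. So $\gamma^*=1$.

The loss is $2e^{-a}(\cosh y_0+\cosh y_1)$. Initialize at $a=0$, $W=0$ and $u_j=(-1)^{j+1}\eta_1/2$.

The quantity $-\partial_a\mathcal L$ is a positive combination of the terms $e^{-z_{j,\pm}}$, each of which changes by a factor $1+o(1)$ per step. By Lemmas B.2 and C.2, $\alpha_t=(a_{t+1}-a_t)/\eta_t$ is bounded by $(1-\beta)^{-1/2}$ and tends to $1$.

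**Step 3: the oscillators.** Fix $j$. Put $s_t=y_{j,t}/\eta_t$ and $c_t=2\eta_te^{-a_t}$. Let $v_t$ be the bias-corrected second moment of $u_j$, divided by $c_t^2$. Set $\beta^{(t)}=(\beta-\beta^t)/(1-\beta^t)$. Since $\beta^{(1)}=0$, we are free to set $v_0=\frac14$.

The gradient of $u_j$ is $c_t\sinh(\eta_ts_t)/\eta_t$, and $c_{t-1}/c_t=1+O(\eta_t)$. While $(|s_t|,v_{t-1})$ stays near $\xi^*=(\frac12,\frac14)$, we therefore have
$$v_t=\beta^{(t)}v_{t-1}+(1-\beta^{(t)})s_t^2+O(\eta_t),\qquad s_{t+1}=s_t-\frac{s_t}{\sqrt{v_t}}-r\alpha_t+O(\eta_t+\delta).$$
The implied constants depend only on $\beta$. In terms of $\xi_t=((-1)^{t+j}s_t,\,v_{t-1})$, this reads
$$\xi_{t+1}=\Psi_{\beta^{(t)}}(\xi_t)+\big((-1)^{t+j}r\alpha_t,\,0\big)+O(\eta_t+\delta),\qquad\xi_1=\xi^*,\tag{13}$$
where $\Psi_b(s,v)=(s/\sqrt{v'}-s,\ v')$ and $v'=bv+(1-b)s^2$.

Every $\Psi_b$ fixes $\xi^*$. The Jacobian of $\Psi_\beta$ there is
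$$\begin{pmatrix}2\beta-1&-2\beta\\1-\beta&\beta\end{pmatrix}.$$
Its determinant is $\beta<1$ and its trace satisfies $|3\beta-1|<1+\beta$. So both eigenvalues lie in the open unit disc. In a suitable norm, $\Psi_\beta$ is a contraction with some factor $\varrho\in(0,1)$ on a closed ball $\mathcal B$ around $\xi^*$.

Since $|\beta^{(t)}-\beta|\le\beta^t$, as long as $\xi_t\in\mathcal B$ we have
$$\|\xi_{t+1}-\xi^*\|\le(\varrho+C\beta^t)\|\xi_t-\xi^*\|+C(r+\delta+\eta_1).$$
The product $\prod_t(1+C\beta^t/\varrho)$ is finite. By induction, $\xi_t$ remains in $\mathcal B$ forever, provided $r$, $\delta$ and $\eta_1$ are below a threshold depending only on $\beta$.

Fix such $r$ and $t_0$, with $r$ also small enough that the maps $\Psi_\beta\pm(r,0)$ preserve $\mathcal B$. By contraction, the recursion $\xi_{t+1}=\Psi_\beta(\xi_t)+((-1)^tr,0)$ has a solution of period two in $\mathcal B$. Write its first coordinate as $(-1)^t\sigma_t$, so that $\sigma_0>0>\sigma_1$. Comparing with (13) and using $\alpha_t\to1$ gives
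$$\limsup_t|y_{j,t}/\eta_t-\sigma_{t+j}|\le C\delta.\tag{14}$$

We claim that $\sigma_0^2\ne\sigma_1^2$. Otherwise the periodic second moment would equal $\sigma_0^2$, giving $\sigma_{t+1}=\sigma_t-\operatorname{sign}(\sigma_t)-r$. Summing over two steps would force $r=0$.

**Step 4: the matrix block.** By the claim, we can choose $X_0,X_1$ of norm at most $1$ and $c'>0$, all independent of $\delta$, such that
$$\sigma_tX_0+\sigma_{t+1}X_1=c'\,\Gamma_t\qquad(t=0,1).$$
By (14), the gradient of $W$ is
$$2\delta e^{-a_t}\sum_j\sinh(y_{j,t})X_j=\delta c'c_t(\Gamma_t+E_t),\qquad\limsup_t\|E_t\|_{\rm sp}\le C'\delta,$$
with $C'$ independent of $\delta$.

Lemma C.1 and the positive definiteness of $\bar P_k,\bar Q_k$ give $\limsup_t\|U_t-V_t\|_{\rm sp}=O(\delta)$. Since $V_t-\bar V$ has bounded partial sums, for small $\delta$ we obtain
$$\liminf_t\|W_t\|_{\rm sp}/N_t\ge\|\bar V\|_{\rm sp}-O(\delta)>1.$$
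On the other hand, $z_{\min}^t\le a_t=(1+o(1))N_t$. Therefore $\limsup_t\gamma(\theta_t)<1=\gamma^*$. ∎
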